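# Many Preferences, One Inequality: A Short Proof of the PALM Portfolio Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio for multi-objective alignment is a small set of policies that serves every weighting of the rewards nearly optimally. Kim et al. (2026) construct portfolios with the PALM algorithm and bound their size and error. We give a shorter proof of their theorem, for the same algorithm and with smaller constants. Their proof passes from a finite grid to the whole simplex through two lemmas, one on normalized weights and one on nearby objectives. We replace both by a single inner-product estimate. Like the original proof, ours uses nonnegative expected rewards. We show that this hypothesis, which the original statement omits, cannot be dropped, and we give a corrected guarantee for signed rewards.

## 1 Introduction

A language model is usually judged by several rewards, and different users weight them differently. Since one cannot train a policy for each weighting, one looks for a few policies that serve them all. PALM (Kim et al., 2026) finds such a set by covering a finite grid of weights. Its main guarantee, Theorem 3.3 of that paper, says that the result is nearly optimal for every weight in the simplex.

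Most of the original proof is spent on this passage from the grid to the simplex. It rounds a weight $v$, estimates the normalizing constant, and shows that the resulting grid point $w$ is close to $v$ from both sides. It then bounds the change in every policy's value, compares the two optimal values, and combines these estimates. This suggests a question:

> *Can a guarantee at $w$ be carried to $v$ without showing that the two weights, or their optimal values, are close?*

It can. Only two policies matter: the one that covers $w$ and the one that is optimal for $v$. We record their comparison in one vector $z$, shifted so that $w\cdot z=0$. This equation is unchanged by scaling $w$, so it also holds for the rounded vector $x$ before normalization. The loss at $v$ is therefore governed by
$$-v\cdot z=(x-v)\cdot z,$$
and $x-v$ is just the rounding error.

This has two benefits. First, the proof needs no estimate of the normalizing constant and no comparison of optimal values. Second, it pays the multiplicative grid error once instead of twice.

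**Scope.** We prove the theorem with lazy search, pruning and an arbitrary bounded regularizer, and we rely on no outside result. One correction is necessary. The printed statement allows signed rewards, but Step 1 of its transfer lemma treats expected rewards as nonnegative. Without that hypothesis the statement is false (Proposition 3.6). We therefore state the hypothesis explicitly and treat signed rewards in Corollary 3.7.

## 2 Related work

**Portfolios for alignment and optimization.** The algorithm, its certificates and the theorem are due to Kim et al. (2026). Their grid builds on the combined additive and multiplicative mesh of Gupta et al. (2025), which was designed for minimizing positive objectives. Our Lemma 3.3 replaces the transfer lemma and the grid lemma of Kim et al. (their Appendices B.1 and B.3). The routine arguments for counting, termination and the certificates follow theirs in condensed form.

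**Grids of weighted sums.** Geometric grids for multi-objective approximation appear in Papadimitriou and Yannakakis (2000). Diakonikolas and Yannakakis (2008) study sets that approximate all weighted sums. The argument closest to ours is that of Helfrich et al. (2022). They use the invariance of approximation under scaling of the weight (Observation 2.1), and they compare two solutions coordinate by coordinate (Lemma 2.3). We use both ideas.

These arguments concern nonnegative objectives. One can absorb the regularizer into the rewards and shift them to be nonnegative, but direct rounding then costs a term of order $d\alpha f_{\max}$, which the PALM bound does not allow. Our additional step is to center the comparison vector, which removes that term.

**Signed objectives.** Nemesch et al. (2026) show that nonnegative optimal values do not ensure small multiplicative approximation sets in parametric maximization. Proposition 3.6 is an elementary example in the same spirit, for PALM's grid and its additive tolerance.

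## 3 Portfolios for multi-objective alignment

### 3.1 Problem setup

Each policy $\pi$ in a class $\Pi$ has a vector of expected rewards $r(\pi)\in\mathbb R^d$ and a regularization cost $f(\pi)\in\mathbb R$. For $w$ in the probability simplex $\Delta_d$, put
$$J_w(\pi)=w\cdot r(\pi)-f(\pi).$$
An oracle returns a maximizer $\pi_w$ of $J_w$, whose value is $\mathrm{opt}_w$. Following Kim et al., we assume $\mathrm{opt}_w\ge0$ for all $w$ and write
$$R_{\max}=\max_{\pi}\|r(\pi)\|_1,\qquad f_{\max}=\max_\pi|f(\pi)|.$$
Except in Section 3.3 and Appendix B, we assume $r(\pi)\ge0$ for all $\pi$.

**Definition 3.1 (Portfolio).** A set $P\subseteq\Pi$ is an *$(\varepsilon,\delta)$-approximate portfolio* if every $v\in\Delta_d$ has some $\pi\in P$ with $J_v(\pi)\ge(1-\varepsilon)\,\mathrm{opt}_v-\delta$.

Let $q(\pi)=r(\pi)-f(\pi)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Since weights sum to one, $J_w(\pi)=w\cdot q(\pi)$. Directly from the definitions,
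$$q_i(\pi)\ge-f_{\max}\qquad\text{and}\qquad|q_i(\pi)-q_j(\pi)|\le R_{\max}\qquad\text{for all }i,j.\tag{1}$$

### 3.2 Portfolio algorithm

Fix $\mu,\alpha\in(0,1]$. The parameters of PALM are
$$\mu_0=\mu_1=\mu_2=\mu/3,\qquad\alpha_0=\alpha,\qquad0\le\alpha_1\le\alpha_2\le d\alpha R_{\max}.$$
As in the original, $N=\log_{1+\mu_0}(1/\alpha_0)$ is taken to be an integer. The end of Appendix A.3 discusses these conventions.

> **Algorithm 1: PALM** (Kim et al., 2026)
>
> 1. **Grid.** Let $G=\{0,1\}\cup\{\alpha_0(1+\mu_0)^k:0\le k<N\}$ and $W=\{y/\|y\|_1: y\in G^d,\ \max_i y_i=1\}$.
> 2. **Lazy search.** For $w\in W$, let $U(w)$ be the least bound on $\mathrm{opt}_w$ that Lemma 3.5 gives from the weights queried so far, initially $+\infty$. Say that $\pi$ *$k$-covers* $w$ if $J_w(\pi)\ge(1-\mu_k)U(w)-\alpha_k$. While some $w\in W$ is not 1-covered by a stored policy, query such a $w$, store $\pi_w$, and update $U$.
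> 3. **Pruning.** Return a minimal set $P$ of stored policies such that every $w\in W$ is 2-covered by a member of $P$.

#### 3.2.1 Rounding to the grid

**Theorem 3.2.** *With nonnegative expected rewards and an optimal oracle, PALM returns an $(\varepsilon,\delta)$-approximate portfolio $P$ with*
$$\varepsilon=\tfrac23\mu,\qquad\delta=3d\alpha R_{\max}+\tfrac13\mu f_{\max},\qquad|P|\le d\left(2+\tfrac6\mu\log\tfrac1\alpha\right)^{d-1}.$$

Kim et al. state the same size bound with $\varepsilon\le2\mu$ and $\delta\le3d\alpha R_{\max}+2\mu f_{\max}$. Before its final relaxation, their proof gives $\varepsilon=\mu$ and $\delta=3d\alpha R_{\max}+\frac23\mu f_{\max}$. Theorem 3.2 implies both versions.

The substance of the theorem is the following lemma. Both are proved in Appendix A.

**Lemma 3.3 (Rounding).** *For every $v\in\Delta_d$ there is $w\in W$ with the following property. If $\theta\in[0,1]$, $a\ge0$ and $J_w(\pi)\ge\theta\,\mathrm{opt}_w-a$, then*
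$$(1+\mu_0)\big(J_v(\pi)+a\big)\ \ge\ \theta\,\mathrm{opt}_v-\mu_0f_{\max}-2d\alpha_0R_{\max}.$$

**Remark 3.4 (Imperfect oracle).** The lemma does not depend on how $\pi$ was found. Suppose an oracle achieves at least $(1-\hat\varepsilon)\,\mathrm{opt}_w-\hat\delta$, and a portfolio matches the oracle's values on $W$ within tolerances $(\mu_2,\alpha_2)$. Taking $\theta=(1-\mu_2)(1-\hat\varepsilon)$ and $a=\alpha_2+\hat\delta$ shows that this portfolio is $(\varepsilon+\hat\varepsilon,\delta+\hat\delta)$-approximate.

#### 3.2.2 Lazy search and optimality certificates

The algorithm computes $U$ from three bounds, given as Lemma 3.6 in Kim et al. They play no role in Lemma 3.3. We verify them in Appendix A.2 so that the proof is self-contained.

**Lemma 3.5 (Certification tools).** *For weights in $\Delta_d$, the following hold.*

- *(Tool 1)* $\mathrm{opt}_v\le\mathrm{opt}_w+R_{\max}\|v-w\|_\infty$.
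- *(Tool 2) If $v=\sum_t\lambda_tw^{(t)}$ is a convex combination, then $\mathrm{opt}_v\le\sum_t\lambda_t\,\mathrm{opt}_{w^{(t)}}$.*
- *(Tool 3) If $|v_i-w_i|\le\varepsilon'v_i+\delta'$ for all $i$, where $0\le\varepsilon'<\frac12$ and $\delta'\ge0$, then*
$$\mathrm{opt}_v\le\frac{J_v(\pi_w)+2(\delta'R_{\max}+\varepsilon'f_{\max})}{1-2\varepsilon'}.$$

### 3.3 Extension to signed rewards

Standardized rewards can be negative, so the signed case is of practical interest. The assumption $\mathrm{opt}_w\ge0$ is not enough to recover the original bound there.

**Proposition 3.6.** *Let $\mu\in(0,1]$ and $\alpha=(1+\mu/3)^{-N}<\mu/180$. There is an instance with signed rewards, $d=2$, $f=0$, $R_{\max}=1$ and $\mathrm{opt}_w\ge0$ for all $w$, on which the output of PALM is not $(\varepsilon,\,3d\alpha R_{\max}+2\mu f_{\max})$-approximate for any $\varepsilon$.*

One substitution repairs the statement.

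**Corollary 3.7.** *Suppose all expected rewards are at least $-b$, where $b\ge0$. Then Theorem 3.2 holds with $f_{\max}+b$ in place of $f_{\max}$, both in $\delta$ and in Tool 3.*

Every instance admits $b=R_{\max}$. The extra error is $\mu b/3$, and the example behind Proposition 3.6 shows that this order is necessary. Both results are proved in Appendix B.

## 4 Conclusion

The PALM guarantee follows from rounding a weight upward and testing the rounding error against one centered vector. The argument lowers the constants without changing the algorithm, and it identifies the additional error that signed rewards require.

## A Omitted proofs

### A.1 Proof of Lemma 3.3 (rounding)

Let $m=\max_iv_i\le1$, and round each $v_i$ up to the least element $x_i\ge v_i$ of $mG$. The largest coordinate stays at $m$, so $w:=x/\|x\|_1$ lies in $W$. A coordinate either ends at most $m\alpha_0$ or grows by a factor of at most $1+\mu_0$. Thus
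$$0\le x_i-v_i\le\mu_0v_i+\alpha_0.\tag{2}$$

Given $\pi$ as in the statement, set
$$z=q(\pi)-\theta q(\pi_v)+\gamma\mathbf 1,\qquad\text{where }\gamma=\theta J_w(\pi_v)-J_w(\pi)\le a.$$
Then $w\cdot z=0$. Hence $x\cdot z=0$, and some coordinate $z_j$ is at most zero. The two parts of (1) give, for every $i$,
$$z_i\le q_i(\pi)+f_{\max}+a\qquad\text{and}\qquad z_i\le z_i-z_j\le2R_{\max}.$$
Both upper bounds are nonnegative, so they also bound $z_i^+=\max(z_i,0)$. Use the first against the term $\mu_0v_i$ of (2), and the second against $\alpha_0$:
$$
\begin{aligned}
\theta\,\mathrm{opt}_v-J_v(\pi)-a\ \le\ -v\cdot z\ =\ (x-v)\cdot z\ &\le\ \sum_i(\mu_0v_i+\alpha_0)\,z_i^+\\
&\le\ \mu_0\big(J_v(\pi)+f_{\max}+a\big)+2d\alpha_0R_{\max}.
\end{aligned}
$$
Rearranging proves the lemma. ∎

### A.2 Proof of Lemma 3.5 (certification tools)

Since $J_w(\pi_v)\le\mathrm{opt}_w$, we have
$$\mathrm{opt}_v\le\mathrm{opt}_w+(v-w)\cdot r(\pi_v).$$
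Hölder's inequality gives Tool 1. Averaging over $w=w^{(t)}$ with weights $\lambda_t$ gives Tool 2. For Tool 3, substitute $\mathrm{opt}_w=J_v(\pi_w)-(v-w)\cdot r(\pi_w)$ to get
$$\mathrm{opt}_v-J_v(\pi_w)\le\sum_i(\varepsilon'v_i+\delta')\,|r_i(\pi_v)-r_i(\pi_w)|\le2\varepsilon'(\mathrm{opt}_v+f_{\max})+2\delta'R_{\max}.\tag{3}$$
The $\varepsilon'$ term uses $|s-t|\le s+t$ for $s,t\ge0$, together with $v\cdot r(\pi)\le\mathrm{opt}_v+f_{\max}$ for every $\pi$. The $\delta'$ term uses the triangle inequality. ∎

### A.3 Proof of Theorem 3.2

**Termination.** Once $w$ is queried, $U(w)=\mathrm{opt}_w\ge0$ by Lemma 3.5, so $\pi_w$ 1-covers $w$ from then on. The search therefore stops after at most $|W|$ queries. Since $\mu_1=\mu_2$ and $\alpha_1\le\alpha_2$, the stored policies also 2-cover $W$, and pruning is well defined.

**Size.** We have $|P|\le|W|\le d(N+2)^{d-1}$. Also $N\le\frac6\mu\log\frac1\alpha$, because $\log(1+\mu_0)\ge\mu_0/2$.

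**Approximation.** Given $v\in\Delta_d$, take $w$ from Lemma 3.3 and a policy $\pi\in P$ that 2-covers it. Since $U(w)\ge\mathrm{opt}_w$, the lemma applies with $\theta=1-\mu_2$ and $a=\alpha_2$. It gives
$$
\begin{aligned}
J_v(\pi)&\ge\frac{1-\mu_2}{1+\mu_0}\,\mathrm{opt}_v-\alpha_2-2d\alpha_0R_{\max}-\mu_0f_{\max}\\
&\ge\left(1-\tfrac23\mu\right)\mathrm{opt}_v-3d\alpha R_{\max}-\tfrac13\mu f_{\max}.\qquad∎
\end{aligned}
$$

**Parameter conventions.** The original algorithm sets $\alpha_0=\alpha$, while its theorem writes $\alpha_0\le\alpha$. For smaller $\alpha_0$, the proof above gives the same error bounds and the size bound with $\alpha_0$ in place of $\alpha$, as the original proof does.

If $\log_{1+\mu_0}(1/\alpha)$ is not an integer, let $N$ be its ceiling. Then (2) and the error bounds are unchanged, and $|P|\le d(N+2)^{d-1}$ still holds. The closed form of the size bound persists whenever $\alpha\le e^{-\mu/3}$. Indeed, $L=\mu_0^{-1}\log(1/\alpha)$ is then at least $1$, and $\log_{1+\mu_0}(1/\alpha)\le(1+\mu_0)L\le\frac43L\le\lfloor2L\rfloor$.

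## B Extension to signed rewards

### B.1 Proof of Proposition 3.6

Every element of $G$ other than $1$ is at most $1/(1+\mu_0)$. So each $w\in W$ has either $w_1\le\frac12$ or $w_1\ge\frac{1+\mu_0}{2+\mu_0}\ge\frac12+\frac\mu{14}$. The weight $v=(\frac12+\frac\mu{28},\frac12-\frac\mu{28})$ therefore satisfies $|w_1-v_1|\ge\mu/28$ for all $w\in W$.

Take $f=0$ and three policies with
$$r(\pi^0)=(0,0),\qquad r(\pi^\pm)=\pm(v_2,-v_1)-\tfrac\mu{30}(1,1).$$
These can be realized as three fixed responses to a single prompt. Since $v_1,v_2>\mu/30$, we have $R_{\max}=1$. For every $w\in\Delta_2$,
$$J_w(\pi^0)=0,\qquad J_w(\pi^\pm)=\pm(w_1-v_1)-\tfrac\mu{30}.$$
In particular, $\mathrm{opt}_w\ge0$ everywhere.

At each grid point one of $\pi^\pm$ has positive value, so the oracle never returns $\pi^0$, and $P\subseteq\{\pi^+,\pi^-\}$. At $v$ both of these policies have value $-\mu/30$, whereas $\mathrm{opt}_v=0$. Any valid guarantee thus needs
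$$\delta\ge\mu/30>6\alpha=3d\alpha R_{\max}+2\mu f_{\max}.\qquad∎$$

Multiplying these rewards by $b$ gives an instance with rewards at least $-b$ and loss $\mu b/30$, however small $\alpha$ is.

### B.2 Proof of Corollary 3.7

Nonnegativity of the rewards was used in two places. In (1), the lower bound becomes $q_i(\pi)\ge-(f_{\max}+b)$. In the $\varepsilon'$ term of (3), use $|s-t|\le s+t+2b$ for $s,t\ge-b$. Each change replaces $f_{\max}$ by $f_{\max}+b$, and the rest of Appendix A is unchanged. ∎
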